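# Regret and switching under block experimentation: an elementary proof and two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the theorem of Brezzi and Lai (2002) on finite-horizon $k$-armed bandits with switching costs, after correcting two of its four assertions, which are false as printed. For exponential families under the original assumptions, the regret formula and the bound on switching at small gaps are proved as stated. With a unique best arm, the expected number of switches tends to $3k-2-1/k$. The printed limit $2k-1/k$ belongs to a variant with shortened blocks, which is the same rule when $k=2$. The printed sample size formula at small gaps can be wrong by a factor of 2, and by an unbounded factor at extremely small gaps. Outside the latter range we find the correct formula for the variant. For the original rule with $k\ge3$ we obtain bounds, the upper one under a slightly stronger condition on the stopping boundary.

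*JEL classification:* C44; D83

*Keywords:* Multi-armed bandits; Switching costs; Generalized likelihood ratio; Boundary crossing probabilities

## 1. Introduction

An agent who learns by trying different actions pays for the information twice, in forgone rewards and in the cost of changing actions. Suppose that at each of $N$ stages the agent samples one of $k\ge2$ populations $\pi_1,\dots,\pi_k$, where $\pi_j$ has unknown parameter $\theta_j$ and mean $\mu(\theta_j)$, increasing in $\theta_j$. If $\theta^*=\max_i\theta_i$ and $\#_N(j)$ is the expected number of observations from $\pi_j$, the forgone reward is the regret

$$r_N=\sum_{j:\theta_j<\theta^*}\{\mu(\theta^*)-\mu(\theta_j)\}\,\#_N(j).\tag{1}$$

Lai and Robbins (1985) found the logarithmic lower bound on the regret of uniformly good rules. Lai (1987) attained it with confidence bounds that use the horizon, and Agrawal et al. (1988) attained it with $o(\log N)$ expected switches. Brezzi and Lai (2002) introduced a block experimentation rule that attains it with a bounded expected number of switches when the best population is unique. Jin et al. (2021) later analyzed rules of a similar design, which sample an apparent leader heavily before testing its rivals.

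The only proof of Theorem 1 of Brezzi and Lai that we know is the original one. It treats $k=2$, relies on a modification of a boundary crossing lemma in the thesis of Zhang (1992), and leaves several uniform integrability arguments to the reader. That theorem cannot be proved in full, because two of its assertions are false. Section 2 describes the rule and states a corrected theorem, and Section 3 gives the counterexamples.

The proof in the Appendix covers every $k$ and uses only convexity, stochastic ordering and Ville's (1939) inequality. One pathwise bound on the sample size serves for fixed and vanishing gaps alike, and replaces all the uniform integrability arguments. A count of rectangles replaces Zhang's lemma.

Several of the devices are borrowed. Bounding crossing probabilities by families of likelihood ratios goes back to Robbins (1970). Our division of the sample sizes into geometric ranges follows Lai (1988), whose method is revisited by Maillard (2017); see also Ren and Zhang (2024) for the normal case. The count in Lemma 2 is a crude discrete relative of the integration over tubes in Chan and Lai (2000). Last-exit times are a familiar tool for expected sample sizes (cf. Lai, 1981).

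## 2. Block experimentation in multi-armed bandits

### 2.1. The exponential family and the allocation rules

The assumptions are those of Brezzi and Lai (2002). The observations from $\pi_i$ are i.i.d. with density $\exp\{\theta_iy-g(\theta_i)\}$, so $\mu=g'$. All parameters lie in an interval $\Gamma=(\gamma,\gamma^*)$, possibly unbounded. For some $\delta>0$, the function $g''$ is uniformly continuous on $(\gamma-\delta,\gamma^*+\delta)$ and satisfies $0<c_1\le g''\le c_2<\infty$ there. The Kullback–Leibler number is $I(\theta,\lambda)=(\theta-\lambda)\mu(\theta)-g(\theta)+g(\lambda)$.

Put $\varphi(y)=\sup_{\theta\in\Gamma}\{\theta y-g(\theta)\}$. For two samples with sizes $m,n$ and means $x,y$, the generalized likelihood ratio statistic for equality of the parameters is

$$\ell(x,y;m,n)=m\varphi(x)+n\varphi(y)-(m+n)\varphi(z),\qquad z=\frac{mx+ny}{m+n}.\tag{2}$$

(Formula (30) of Brezzi and Lai agrees with (2) when $x,y\in\mu(\Gamma)$. Outside that range it holds $\varphi$ constant; we keep to the likelihood ratio, which is how they define the statistic.) Write $\nu=mn/(m+n)$. A test *rejects* if $\ell\ge h^2(\nu/N)/2$, where $h:(0,1]\to(0,\infty)$ satisfies, for some $\xi>-3/2$,

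$$h^2(t)\sim2\log t^{-1},\qquad h^2(t)/2\ge\log t^{-1}+\xi\log\log t^{-1}\qquad\text{as }t\to0.\tag{3}$$

Let $b$ be a multiple of $k$ with $b\sim(\log N)^\varepsilon$, where $1/2<\varepsilon<1$, and put $M_f=b^f/k$. The *block experimentation rule* BE runs in frames until stage $N$. Frame 1 takes a block of $M_1$ observations from each population, the populations being in uniformly random order. Frame $f\ge2$ has $k$ blocks of length $M_f-M_{f-1}$, used as follows.

1. The surviving populations are ranked by sample mean at the start of the frame. Block $i$ belongs to the one ranked $i$th, called its *challenger*.
2. The *reference* of a block is the survivor with the largest sample mean when the block starts, ties being resolved by the ranking.
3. The challenger is sampled and, unless it is itself the reference, is tested against the reference after each observation. On rejection, the one with the smaller sample mean is eliminated and the other receives the rest of the block.
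4. Blocks without a challenger come last and go to the survivor with the largest sample mean.

The *shortened rule* BE′ ends a block as soon as its challenger is eliminated, and omits blocks without a challenger. For $k=2$ the two rules take the same observations.

Under both rules, frame $f$ is over by stage $b^f$, and every survivor then has at least $M_f$ observations (exactly $M_f$ under BE′). Populations whose blocks are still to come have not been sampled since the ranking. Hence a reference other than the challenger has already completed its block. At a test in frame $f$, the sizes $m$ of the reference and $n$ of the challenger therefore satisfy

$$M_f\le m\le kM_f,\qquad M_{f-1}<n\le kM_f;\qquad\text{under BE′, }\ n\le m=M_f.\tag{4}$$

### 2.2. Regret, switches and sample sizes

Let $s_N$ be the expected number of switches, and $S_N(j)$ the expected number of switches to and from $\pi_j$. Let $M(u)$ be the smallest $M_f$ that is at least $u$. For an inferior population $\pi_j$, define

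$$d=\theta^*-\theta_j,\quad L=\log(Nd^2),\quad T=\frac{L}{I(\theta_j,\theta^*)},\quad\rho=\frac{T}{M(T)},\quad\kappa=\frac{T}{\max\{\rho,1-\rho\}}.$$

Thus $T\le\kappa\le2T$.

**Theorem 1.** *Make the assumptions of Section 2.1, and let $N\to\infty$.*

(i) *At every fixed $(\theta_1,\dots,\theta_k)\in\Gamma^k$, both rules satisfy*

$$r_N\sim(\log N)\sum_{j:\theta_j<\theta^*}\frac{\mu(\theta^*)-\mu(\theta_j)}{I(\theta_j,\theta^*)}.$$

*If the best population is unique, then $s_N\to2k-k^{-1}$ under BE′ and $s_N\to3k-2-k^{-1}$ under BE.*

(ii) *Let the parameters vary in $\Gamma$ in any way such that $d\to0$ and $Nd^2\to\infty$. Then both rules satisfy*

$$S_N(j)=O(\max\{1,|\log d|/\log\log N\}).$$

(iii) *In (ii), suppose also that $L/b\to\infty$. Under BE′, and hence under BE when $k=2$,*

$$\#_N(j)\sim\kappa.$$

*Under BE with any $k$, we have $\#_N(j)\ge(1-o(1))T$, and also $\#_N(j)\le(1+o(1))\kappa$ if $\xi>-1$.*

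The regret formula and part (ii) are exactly as printed by Brezzi and Lai. Their other two assertions are that $s_N\to2k-k^{-1}$ under BE, and that $\#_N(j)\sim T$ throughout the range of (ii). The first fails for $k\ge3$, because BE returns to the leader after each elimination. Under its hypotheses, part (iii) recovers the second when $\rho\to0$. The particular boundary $h$ that they recommend satisfies (3) for every $\xi<-1/2$, so it meets the condition $\xi>-1$.

## 3. The amount of experimentation at small gaps

In both examples there are two normal populations with unit variance and means $\theta_1=0$, $\theta_2=-d$. Thus $\ell=\nu(x-y)^2/2$ and $T=2L/d^2$.

*Example 1.* Take $d^2=8(\log N)/b^2$, which tends to 0 because $\varepsilon>1/2$. Then $L\sim\log N$ and $T\sim M_2/2$. So $\rho\to1/2$, and Theorem 1(iii) gives

$$\#_N(2)\sim2T.$$

Rejection requires $\nu$ to be about $T$, but near the end of a frame the two sample sizes are nearly equal and $\nu$ is only half of each. The original argument overlooks this when it carries over to small gaps an approximation that needs $m/n\to\infty$. The same factor 2 is the loss of explore-then-commit rules found by Garivier et al. (2016).

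*Example 2.* The condition $L/b\to\infty$ cannot be dropped from (iii). Take the largest $f$ with $M_f\le Ne^{-\sqrt b}$, and put $d^2=1/M_f$. Then $d\to0$, $L\sim\sqrt b$ and $T\sim2\sqrt b/d^2$.

On the event $B$ in (A.5) below, whose probability tends to 1, every test in the first $f$ frames has $\ell\le1+4b^{1/4}$. Its threshold is at least $(1-o(1))\sqrt b$, so nothing is eliminated. With probability $\Phi(-2^{-1/2})$, where $\Phi$ is the standard normal distribution function, the first $M_f$ observations from $\pi_2$ have a larger mean than those from $\pi_1$. When both events occur, $\pi_2$ receives the first block of frame $f+1$ and reaches $M_{f+1}=b/d^2$ observations before stage $N$. Hence

$$\#_N(2)\ge\{\Phi(-2^{-1/2})-o(1)\}\,b/d^2,\qquad\text{and so}\qquad\#_N(2)/T\to\infty.$$

## 4. Conclusion

At fixed parameters, block experimentation is as efficient as was claimed, and shortening the blocks gives it the announced number of switches. At small gaps the length of the blocks affects the sample size to first order, in the two ways shown in Section 3. For BE with $k\ge3$ we have only the bounds in Theorem 1(iii), and we have not proved the upper one when $-3/2<\xi\le-1$. The discounted problem is not treated here.

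## Appendix

### A.1. Preliminaries

Throughout, either the parameters are fixed, or $d\to0$ and $Nd^2\to\infty$. The letters $c,C$ denote positive constants that may depend on $k,c_1,c_2,\delta,h$ and, in the first case, on the parameters. Write $\mu_i=\mu(\theta_i)$, $\mu^*=\mu(\theta^*)$, $\Delta=\mu^*-\mu_j$ and $I=I(\theta_j,\theta^*)$.

*The statistic.* The derivative $\varphi'$ is $\mu^{-1}$ truncated to the closure of $\Gamma$, so it is nondecreasing with Lipschitz constant $1/c_1$. Since $\partial_x\ell=m\{\varphi'(x)-\varphi'(z)\}$, and similarly for $y$, we have for $x\ge y$

$$0\le\partial_x\ell\le\frac{\nu(x-y)}{c_1},\qquad0\le-\partial_y\ell\le\frac{\nu(x-y)}{c_1},\qquad\ell\le\frac{\nu(x-y)^2}{2c_1}.\tag{A.1}$$

Its value at the true means is

$$\ell_0(m,n)=\ell(\mu^*,\mu_j;m,n)=\min_\theta\{mI(\theta^*,\theta)+nI(\theta_j,\theta)\}.$$

This is nondecreasing in $m$ and $n$, and is at most $nI$. By Taylor's formula, each of $\ell_0/\nu$ and $I$ equals $\Delta^2/(2g''(\lambda))$ for some $\lambda\in[\theta_j,\theta^*]$. Thus $\Delta\asymp d$, $\ell_0\asymp\nu\Delta^2$, $T\asymp L/d^2$ and $\log(N/T)\sim L$.

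Moreover $\ell_0\sim\nu I$ in two cases. If $d\to0$, this holds uniformly in $m,n$, by uniform continuity of $g''$. If the parameters are fixed and $m/n\to\infty$, it holds because $z\to\mu^*$ and $\ell_0\ge nI(\theta_j,\mu^{-1}(z))$. Finally, (A.1) gives

$$|\ell(x,y;m,n)-\ell_0(m,n)|\le C\nu u(\Delta+u)\quad\text{if }x\ge y,\ |x-\mu^*|\le u,\ |y-\mu_j|\le u.\tag{A.2}$$

*The meaning of $\kappa$.* Put $\bar\nu(n)=nM(n)/(n+M(n))$. For fixed $0<\eta<1$ and large $N$,

$$n\ge(1+\eta)\kappa\ \Rightarrow\ \bar\nu(n)\ge(1+\eta/3)T,\qquad n\le(1-\eta)\kappa\ \Rightarrow\ \bar\nu(n)\le(1-\eta/3)T.\tag{A.3}$$

Indeed, with $M=M(T)$ we have $\kappa\le M$ and $1/\kappa+1/M\ge1/T$, with equality in the latter if $\kappa<M$. Together with $\kappa\le2T$, this proves both implications for $n\le M$. For $n>M$, use $M(n)\ge bT$. When the parameters are fixed, $M_1\ll T\ll M_2$, so $\kappa\sim T$.

*Sample means.* Ville's inequality says that a nonnegative supermartingale starting at 1 ever reaches $e^u$ with probability at most $e^{-u}$. Let $\bar Y_{i,n}$ be the mean of the first $n$ terms of the sequence from $\pi_i$, and put

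$$\omega(r)=\max_i\sup_{n\ge r}|\bar Y_{i,n}-\mu_i|.$$

Applying the inequality to $\exp\{\lambda n(\bar Y_{i,n}-\mu_i)-nc_2\lambda^2/2\}$ with $\lambda=\pm u/c_2$ gives

$$\mathrm P\{\omega(r)>u\}\le2k\exp\{-ru^2/(2c_2)\},\qquad0<u\le c_2\delta.\tag{A.4}$$

Summing over $O(\log N)$ dyadic values of $r$, we find that the event

$$B=\{r\,\omega(r)^2\le b^{1/4}\text{ for all }M_1/2\le r\le N\}\tag{A.5}$$

has probability at least $1-C(\log N)\exp(-cb^{1/4})\to1$.

### A.2. The probability of a wrong elimination

Consider two populations, labelled 1 and 2, that are sampled by any adaptive rule and have current sizes $m,n$ and means $x,y$. Let $\tilde\Gamma$ be the closure of $(\gamma-\delta/2,\gamma^*+\delta/2)$. For $\lambda\in\tilde\Gamma^2$, the log-likelihood ratio against the true parameters is

$$\Lambda(\lambda)=m\{(\lambda_1-\theta_1)x-g(\lambda_1)+g(\theta_1)\}+n\{(\lambda_2-\theta_2)y-g(\lambda_2)+g(\theta_2)\}.$$

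Let $J$ be its maximum, attained at $\hat\lambda$. Given $m_0,r\ge1$, a *cell* is a closed rectangle in $\tilde\Gamma^2$ with sides at most $m_0^{-1/2}$ and $r^{-1/2}$.

**Lemma 1.** *Consider only stages with $m_0\le m\le km_0$ and $r\le n\le2r$. For every cell $Q$ and every $u\ge0$,*

$$\mathrm P\{\max_Q\Lambda\ge u\text{ at some stage}\}\le Ce^{-u},\qquad\mathrm P\{J\ge u\text{ at some stage}\}\le C(1+u)e^{-u}.$$

*Proof.* The second derivatives of $\Lambda$ in the two coordinates are at least $-c_2m$ and $-c_2n$. So its maximum over $Q$ exceeds its largest value at a corner by at most $C$. Apply Ville's inequality to the martingales $e^{\Lambda(\lambda)}$ at the four corners.

Next, strong concavity and $\Lambda(\theta_1,\theta_2)=0$ give

$$J\ge\tfrac12c_1\{m(\hat\lambda_1-\theta_1)^2+n(\hat\lambda_2-\theta_2)^2\}.$$

Hence if $u+i\le J<u+i+1$, then $\hat\lambda$ lies in a nonrandom union of $C(u+i+1)$ cells. Apply the first bound and sum over $i\ge0$. ∎

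The next lemma halves the power of $u$ when $m$ is nonrandom. It is needed only for Theorem 1(iii) with $-3/2<\xi\le-1$.

**Lemma 2.** *Let $\theta_1=\theta_2$, and let $m\ge r$ be nonrandom. If $a$ and $r/\log a$ are sufficiently large, then*

$$\mathrm P\{\ell(\bar Y_{1,m},\bar Y_{2,n};m,n)\ge a\text{ for some }r\le n\le\min(2r,m)\}\le C(a\log a)^{1/2}e^{-a}.$$

*Proof.* After shifting the parameter and the observations, we may assume $\theta_1=\theta_2=0$ and $g(0)=g'(0)=0$. Define $\psi$ as $\varphi$ was defined, with $\tilde\Gamma$ in place of $\Gamma$. Then $J=m\psi(x)+n\psi(y)$ and $\hat\lambda=(\psi'(x),\psi'(y))$. The function $D=\psi-\varphi$ is convex and nonnegative, and is at least $c_1\delta^2/8$ outside $\mu(\tilde\Gamma)$. Also $\varphi\ge0$, and

$$J-\ell=mD(x)+nD(y)+(m+n)\varphi(z)\ge(m+n)\psi(z).\tag{A.6}$$

Put $s=\log a$, and use Lemma 1 with $m_0=m$. The probability that $J$ reaches $a+s$ is at most $Ce^{-a}$. Let $\mathcal R$ be the set of points $(x,y)$ for which $a\le\ell\le J\le a+s$ for some admissible $n$. It suffices to cover $\mathcal R$ by $C(as)^{1/2}$ rectangles with sides $m^{-1/2}$ and $r^{-1/2}$, since $\hat\lambda$ maps each of these into boundedly many cells.

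As $r/s$ is large, (A.6) confines the coordinates of points of $\mathcal R$ to $\mu(\tilde\Gamma)$, where $1/c_2\le\psi''\le1/c_1$. Put $q=(s/m)^{1/2}$ and $v=(a/r)^{1/2}$, so that $q/v\le(s/a)^{1/2}$ is small. On $\mathcal R$,

$$|x+ny/m|\le Cq,\qquad cv\le|y|\le Cv.\tag{A.7}$$

The first inequality comes from (A.6), and the last from $n\psi(y)\le2a$. The middle one follows from $a\le n(x-y)^2/(2c_1)$ and $|x|\le|y|+Cq$.

Take $y>0$, the other sign being symmetric. We eliminate $n$ by setting $H(x,y)=\psi(x)-x\psi(y)/y$. Since $mH=J-(mx+ny)\psi(y)/y$, we have $H=a/m+O(qv)$ on $\mathcal R$.

Let $(x,y)$ and $(x',y')$ be two such points with $|y-y'|\le r^{-1/2}$. By (A.7),

$$|H(x',y)-H(x',y')|\le C|x'|r^{-1/2}\le C(vr/m+q)r^{-1/2}\le Cqv.$$

Therefore $|H(x,y)-H(x',y)|\le Cqv$. Both $x$ and $x'$ are at most $Cq$, so between them

$$\partial_xH=\psi'(\cdot)-\psi(y)/y\le Cq-cv\le-cv/2.$$

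It follows that $|x-x'|\le Cq$. Thus $\mathcal R$ lies in $Ca^{1/2}$ horizontal strips of height $r^{-1/2}$, and needs only $Cs^{1/2}$ rectangles in each. ∎

**Lemma 3.** *Let the parameters of two populations differ by at least $d$, and let $P$ be the probability that the worse one eliminates the better one. Under either rule, $Nd^2P=O(L^2)$. Moreover $Nd^2P=o(L)$ if $d$ is fixed, or if the rule is BE′, or if $\xi>-1$.*

*Proof.* Classify the tests between the two populations by which one is the reference, by the frame, and by the power $r$ of 2 with $r\le n<2r$. By (4), there are at most four classes for each $r$ when $N$ is large. Within a class, $\nu\asymp r\ge M_1/2$ and Lemma 1 applies with $m_0=M_f$. Put $w=rd^2$.

Label the reference 1 and the challenger 2, and let $\bar\theta=(m\theta_1+n\theta_2)/(m+n)$. By the definition of $\ell$,

$$J\ge\ell+\Lambda(\bar\theta,\bar\theta)\ge\ell+\nu(\theta_1-\theta_2)(y-x)+c_1\nu d^2/2.$$

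At a wrong elimination the middle term is at least $\nu d|y-x|$. So (A.1) gives

$$J\ge\ell+c\sqrt{w\ell}+cw.\tag{A.8}$$

When $w\le L^2$, put $A=\log(N/r)=L-\log w$. By (3), rejection then requires

$$\ell\ge a:=A+\xi\log A-C,\qquad\text{where}\quad e^{-a}\le Ce^{-L}wA^{-\xi}.$$

Set $w_0=(\log L)^4/L$ and distinguish three ranges.

(a) If $w>L^2$, use only $J\ge cw$. By Lemma 1 these classes contribute $O(e^{-cL^2})=o(e^{-L})$ in total.

(b) If $w_0<w\le L^2$, then $a\sim L$, and (A.8) gives $J\ge a+c(\log L)^2$. There are $O(\log L)$ such classes, each of probability at most $Ce^{-L}L^{3-\xi}e^{-c(\log L)^2}$. Their total is again $o(e^{-L})$.

(c) If $w\le w_0$, Lemma 1 bounds the probability of a class by $CA^pe^{-a}$ with $p=1$. Under BE′ any $p>1/2$ will do. To see this, use (4) to bound the class by the event that, for $m=M_f$ and some $r\le n\le\min(2r,m)$, the worse population has the larger sample mean and $\ell\ge a$. By (A.1) this event is increasing in the observations of the worse population. The family is stochastically increasing in $\theta$, so raising the smaller parameter to the larger one can only increase its probability. Lemma 2 then applies, because $a\to\infty$ and $\log a=O(\log\log N)=o(r)$.

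Since the values of $w$ are dyadic, the total over range (c) is at most

$$Ce^{-L}\sum_{w\le w_0}w(L-\log w)^{p-\xi}\le Ce^{-L}L^{p-1-\xi}(\log L)^4.$$

Range (c) is empty for large $N$ if $d$ is fixed. The lemma follows from $e^L=Nd^2$ on taking $p=1$ in general, and $1/2<p<\xi+2$ under BE′. ∎

### A.3. Proof of Theorem 1

Let $n_N(j)$ be the number of observations from $\pi_j$, so that $\#_N(j)=\mathrm E\,n_N(j)$.

*Step 1: a pathwise upper bound.* Fix a small $\eta>0$. Divide $(\theta^*-\eta^2d,\theta^*)$ into $k$ equal open intervals. One of them contains no parameter; call the populations above it *good*. Let $W$ be the event that all good populations are eliminated. On $W$, some good population is eliminated by one whose parameter is smaller by at least $\eta^2d/k$, so Lemma 3 bounds $\mathrm P(W)$.

Let $\sigma$ be the first positive integer with $\omega(\sigma)\le\eta^2\Delta$, and let $F$ be the first frame with $M_F\ge\sigma$. Then $b^F\le kb\sigma$, and (A.4) gives $\mathrm E\sigma\le C_\eta/d^2$. Put $n_0=\lceil(1+\eta)\kappa\rceil$. Choose $t_0$ so that $h^2(t)/2\le(1+\eta/5)\log t^{-1}$ for $t\le t_0$. We claim that, for large $N$,

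$$n_N(j)\le n_0+b^F\quad\text{outside }W,\text{ provided that }n_0+b^F\le t_0N.\tag{A.9}$$

After frame $F$, every survivor's sample mean is within $\eta^2\Delta$ of its true mean. As a good population survives, the largest sample mean is within $C\eta^2\Delta$ of $\mu^*$. Thus $\pi_j$ never leads after frame $F$. It is sampled only in its own blocks, each observation is followed by a test, and a rejection eliminates it.

Suppose that $\pi_j$ reaches the test at which it has received $\max\{n_0,M_F+1\}$ observations in its own blocks, counting frame 1. This test comes after frame $F$, and at it $n_0\le n\le n_0+b^F$ and $m\ge M(n_0)$. By (A.2), the monotonicity of $\ell_0$ and (A.3),

$$\ell\ge(1-C\eta^2)\,\ell_0(M(n_0),n_0)\ge(1-C\eta^2)(1-o(1))(1+\eta/3)L\ge(1+\eta/4)L.$$

Here $\ell_0(M(n_0),n_0)\sim\bar\nu(n_0)I$, because either $d\to0$, or the parameters are fixed and $M(n_0)/n_0\to\infty$. Since $T\le\nu\le t_0N$, the threshold is at most $(1+\eta/5)\log(N/T)<(1+\eta/4)L$. So the test rejects, which proves (A.9).

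If the proviso in (A.9) fails, then $n_N(j)\le N\le2b^F/t_0$, because $n_0=o(N)$. Taking expectations, we obtain

$$\#_N(j)\le(1+\eta)\kappa+C_\eta b/d^2+N\,\mathrm P(W).\tag{A.10}$$

*Step 2: the lower bound.* Assume $L/b\to\infty$, which is automatic for fixed parameters. The frame with $M_f=M(T)$ is over by stage $kbT=o(N)$. If $\pi_j$ survives it, then $n_N(j)\ge M(T)\ge\kappa$. It remains to consider the case where $\pi_j$ is eliminated with $n\le2T$ observations and mean $y$, by a population with $m$ observations and mean $x>y$. Either of the two may be the reference.

We have $x\le\mu^*+\omega(\nu)$, $y\ge\mu_j-\omega(\nu)$ and $\nu\Delta^2\le CL$. Hence on the event $B$, by (A.1) and (A.2),

$$\ell\le\ell_0(m,n)+C(b^{1/8}L^{1/2}+b^{1/4})=\ell_0(m,n)+o(L).$$

The threshold is at least $(1-o(1))L$, because $\nu\le2T$. So $\ell_0(m,n)\ge(1-o(1))L$, and $\ell_0\le nI$ yields $n\ge(1-o(1))T$.

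Under BE′ we also have $m\le M(n)$ by (4). If $d\to0$, it follows that $\bar\nu(n)\ge(1-o(1))T$, and (A.3) yields $n\ge(1-o(1))\kappa$. Since $\mathrm P(B)\to1$, the same lower bounds hold for $\#_N(j)$.

*Step 3: sample sizes and regret.* Whenever an upper bound is asserted in (iii), and also for fixed parameters, the last two terms of (A.10) are $o(T)$ by Lemma 3. Letting $\eta\to0$ and using Step 2 proves (iii). For fixed parameters it gives $\#_N(j)\sim T\sim(\log N)/I$, and the regret formula follows from (1).

*Step 4: switches.* A frame contains at most $2k$ switches, and $\pi_j$ is sampled in frame $f\ge2$ only if $n_N(j)\ge M_{f-1}$. By Jensen's inequality,

$$S_N(j)\le C\{1+\log\#_N(j)/\log b\}.$$

In the setting of (ii), (A.10) and Lemma 3 give $\#_N(j)=O((L^2+b)/d^2)$. Since $L\le\log N$ and $\log b\asymp\log\log N$, part (ii) follows.

Finally, fix parameters with a unique best population. Let $G$ be the event that $\omega(M_1)$ is at most $\eta^2$ times the smallest positive gap $\mu^*-\mu_j$. By (A.4), its complement has probability at most $2k\exp(-c_\eta b)$. There are $O(\log N)$ frames, so the complement contributes $o(1)$ to $s_N$.

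On $G$ the best population leads from the end of frame 1 onward and is never eliminated. Thus (A.9) applies with $F=1$ to every inferior population. Each is eliminated with $o(M_2)$ observations, hence before the end of its block in frame 2.

We can now count the switches on $G$. Frame 1 has $k-1$ of them. One more is needed to reach the best population unless it was sampled last, which has probability $1/k$. Under BE each inferior population then causes two switches. Under BE′ each causes one, and there is one final return to the best population. The limits are therefore

$$(k-1)+(1-k^{-1})+2(k-1)=3k-2-k^{-1}\qquad\text{and}\qquad(k-1)+(1-k^{-1})+k=2k-k^{-1}.\qquad∎$$
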